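# Below the Square Root: A Polynomial-Time Bound on the Complex Structured Singular Value for Full Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the complex structured singular value $\mu(M)$ of an $m\times m$ matrix for block structures without repeated scalars. In the worst case the classical scaling bound overestimates $\mu(M)$ by a factor of order $\sqrt m$, up to logarithms. We construct a randomized upper bound which is valid with any prescribed probability less than 1 and is tight within the factor $O(m^{1/2-\kappa}\ln^{3/2}m)$, where $\kappa=10^{-6}$. It is computable in polynomial time in the real arithmetic model. The gain is purely asymptotic, but it shows that the exponent $1/2$ is a limitation of scaling and not of efficient computation. The proof combines a plank theorem obtained from planar Brownian motion with a Schwarz lemma for scalings.

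## 1 Introduction

Many questions of Robust Control reduce to deciding whether

$$\det(I-\Delta M)\neq0\quad\forall(\Delta\in\mathbf\Delta,\ \|\Delta\|\le\gamma).\tag{1}$$

Here $M\in\mathbf C^{m\times m}$ is given, $\gamma$ is the level of uncertainty, and $\mathbf\Delta$ is a space of block-diagonal matrices. For example, let a stable plant be connected in feedback with $k$ independent pieces of unmodelled time-invariant dynamics. The loop is robustly stable exactly when (1) holds at every frequency, with $M$ the frequency response of the plant and

$$\mathbf\Delta=\{\mathrm{Diag}\{\Delta_1,\dots,\Delta_k\}:\Delta_p\in\mathbf C^{d_p\times d_p}\},\qquad d_1+\dots+d_k=m.\tag{2}$$

All structures in this paper have the form (2). Blocks of size 1 are allowed, but repeated scalar blocks are not. Condition (1) says that $\gamma\mu(M)<1$, where

$$\mu(M)=\max\{\rho(\Delta M):\Delta\in\mathbf\Delta,\ \|\Delta\|\le1\}$$

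is the *structured singular value* [4, 11].

Computing $\mu$ is NP-hard [14]. In practice it is replaced with the *scaling bound* $\widehat\mu(M)=\inf_D\|D^{-1}MD\|$, where $D\succ0$ commutes with $\mathbf\Delta$. Ben-Tal, Nemirovski and Roos [3] used their complex Matrix Cube Theorem to explain what this bound measures:

> *For structures (2), $1/\widehat\mu(M)$ is within the factor $4/\pi$ of the largest level at which all matrices $\Delta M$ have one common quadratic Lyapunov certificate.*

They also asked whether a systematic construction would produce another computable bound on $\mu$. Their construction led back to $\widehat\mu$. This leaves the following question:

> *Is there an efficiently computable upper bound on $\mu$ whose worst-case conservatism is of smaller order than that of the scaling bound?*

For real perturbations with repeated blocks, no guarantee of any size is possible unless P = NP [5]. The approximability of complex $\mu$ was posed as an open problem by Fu [6]. Treil [15] proved that $\widehat\mu/\mu$ is unbounded. In the other direction, Gaussian rounding in the manner of [9] gives $\widehat\mu\le O(1)\sqrt{k\ln(2k)}\,\mu$, and we know of no published polynomial-time method with a smaller exponent.

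We answer the question affirmatively for randomized bounds, with conservatism measured as a function of $m$. Our bound is tight within $O(1)m^{1/2-\kappa}\ln^{3/2}m$. We do not obtain a constant or polylogarithmic factor, and the method is not intended for numerical use.

Section 2 states and proves the main result. Section 3 gives an example on which the new bound is smaller than the scaling bound by a power of $m$.

**Notation** and conventions are as follows.

- $\|X\|$, $\|X\|_2$ and $\rho(X)$ are the spectral norm, the Frobenius norm and the spectral radius. Blocks of $X$ are written $X_{pq}$, and scalar entries $X_{ab}$.
- $E_p$ is the orthogonal projector onto the $p$-th block of coordinates, and $E_S=\sum_{p\in S}E_p$. A vector $u\in\mathbf C^k$ is identified with the matrix $\sum_pu_pE_p$.
- For $u\in\mathbf R^k$ we put $X^u=e^{-u}Xe^u$ and $N_u(X)=\|X^u\|_2$. The norm $N_u$ is submultiplicative and monotone in the moduli of the entries. By Hölder's inequality, $\ln N_u(X)$ is convex in $u$.
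- A *standard Gaussian* vector or matrix has independent circular complex Gaussian entries of unit variance.
- $a\lesssim b$ means $a\le O(1)b$ with an absolute constant. We assume that $m$ exceeds a sufficiently large absolute constant. Smaller instances can be padded with zero rows and columns.
- *Polynomial time* refers to real arithmetic in which elementary functions, eigenvalue and singular value decompositions, and Gaussian sampling are available. Rounding errors are not analysed.

## 2 A tractable test for μ

We start with a decision problem:

> **GAP:** *Given $M$ and a structure (2), reject if $\mu(M)\ge1$, and accept if $\mu(M)<1/\vartheta$.*

The aim is to make $\vartheta$ small. For an $m\times m$ matrix $X$, set

$$A(X)=\big[\|X_{pq}\|_2^2/d_p\big]_{p,q=1}^k,\qquad\sigma(X)=\rho^{1/2}(A(X)).$$

If $s>\sigma(X)$, then $v=(I-s^{-2}A(X))^{-1}\mathbf 1$ satisfies $v\ge\mathbf 1$ and $A(X)v\le s^2v$. Hence $u=\frac12\ln v$ satisfies

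$$\|E_pX^u\|_2^2\le s^2d_p,\quad p=1,\dots,k.\tag{3}$$

Since $\mu(X)\le\|X^u\|$, it follows that $\mu(X)\le\sqrt m\,\sigma(X)$.

Fix the parameters

$$\kappa=10^{-6},\quad h=m^\kappa,\quad\Gamma=\sqrt m/h=h^{499999},$$
$$\tau=h^{-18},\quad\eta=h^{-4800},\quad L_0=h^{800},\quad R=h^{5000}.$$

Let $G(\Delta)=M(I-\Delta M)^{-1}$. We call $\Delta\in\mathbf\Delta$

- *regular* if $\rho(\Delta M)\le\frac12$ and $\sigma(G(\Delta))\le\frac1{2\Gamma}$;
- *alarming* unless $\rho(\Delta M)<\frac18$ and $\sigma(G(\Delta))<\frac1{4\Gamma}$.

For regular $\Delta$, let $u(\Delta)$ be the vector in (3) associated with $X=G(\Delta)$ and $s=1/\Gamma$. The test has four steps.

**Step 0.** Reject if $\Delta=0$ is alarming. Otherwise replace $M$ with $M^{u(0)}$, which does not change $\mu(M)$. Now $\|E_pM\|_2^2\le h^2d_p/m$ for all $p$. Define

$$w_p=\frac{d_p}m+\frac{\|ME_p\|_2^2}{h^2},\qquad w(S)=\sum_{p\in S}w_p,\qquad|\Delta|^2=\sum_pw_p\|\Delta_p\|_2^2.$$

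The total weight is at most 2. Consider the map $\mathcal T\Delta=h^{-2}M\Delta M$ from $(\mathbf\Delta,|\cdot|)$ to $(\mathbf C^{m\times m},\|\cdot\|_2)$. Its adjoint is given by $(\mathcal T^*Y)_p=(M^HYM^H)_{pp}/(h^2w_p)$.

With a partition $\mathcal P$ of $\{1,\dots,k\}$ we associate the random perturbation

$$\Xi_{\mathcal P}=\Gamma\Big[\mathrm{Diag}\{d_p^{-1/2}W_p\}+\sum_{S\in\mathcal P}E_S\,\mathcal T^*Y_S\Big],\tag{4}$$

where $W_p\in\mathbf C^{d_p\times d_p}$ and $Y_S\in\mathbf C^{m\times m}$ are independent standard Gaussian matrices. To *probe* $\mathcal P$ means to draw $m^4$ copies of $\Xi_{\mathcal P}$, and to reject if one of them is alarming and has norm at most $\Gamma\ln m$.

**Step 1.** Probe the trivial partition $\mathcal P_0$, which has a single part.

**Step 2.** Let $\mathcal Y$ be the span of the left singular vectors of $\mathcal T$ with singular values at least $1/L_0$. Draw a standard Gaussian $Y_0\in\mathcal Y$ and put $\Xi_0=\mathcal T^*Y_0$. Draw independent uniform angles $\theta_j$ and compute

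$$\phi=\frac2{Rm^6}\sum_{j=1}^{m^6}e^{-i\theta_j}\,u(Re^{i\theta_j}\Xi_0)\in\mathbf C^k.\tag{5}$$

If some argument of $u(\cdot)$ in (5) is not regular, put $\phi=0$.

**Step 3.** Divide the complex plane into half-open squares of side $\eta$. A *cell* is the set of all indices $p$ for which $\phi_p$ lies in a given square. A cell $Q$ is *heavy* if $w(Q)>\tau$, and *light* otherwise.

Collect the light cells into *groups*, closing a group as soon as its weight exceeds $\tau$. Every group then has weight at most $2\tau$. The heavy cells and the groups form a partition $\mathcal P_1$ with at most $2/\tau+1$ parts. Probe $\mathcal P_1$, and accept if no rejection has occurred.

Our main result is the following.

**Theorem 2.1** *For every structure (2) and every $M\in\mathbf C^{m\times m}$:*

(i) *The test runs in time polynomial in $m$.*

(ii) *If the test rejects, then $\mu(M)\ge1/\vartheta$, where*

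$$\vartheta=O(1)\,m^{1/2-\kappa}\ln^{3/2}m.$$

(iii) *If $\mu(M)\ge1$, then the test rejects with probability at least $1/2$.*

**Corollary 2.1** *For structures (2) and $0<\delta<1$, one can compute in time polynomial in $m$ and $\ln(1/\delta)$ a random number $\overline\mu(M)$ such that*

$$\mu(M)\le\overline\mu(M)\le2\vartheta\,\mu(M).\tag{6}$$

*The right inequality always holds. The left one holds with probability at least $1-\delta$.*

Indeed, if $\sigma(M)=0$, put $\overline\mu=0$. Otherwise let $\gamma_j=2^{-j}\sqrt m\,\sigma(M)$, so that $\gamma_0\ge\mu(M)$. For $j=0,1,\dots$, run the test $\lceil\log_2(1/\delta)\rceil$ times on $M/\gamma_j$, and return $2\gamma_j$ at the first rejection. Step 0 forces termination after $O(\ln m)$ values of $j$.

Item (ii) gives the right inequality in (6). Item (iii), applied to the first $j$ with $\gamma_j\le\mu(M)$, gives the left one.

**Remark 2.1** *The probability in (6) refers only to the random choices of the algorithm. The resulting stability guarantee covers every structured perturbation of norm less than $1/\overline\mu(M)$.*

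**Remark 2.2** *The factor $\vartheta$ depends on $m$. It improves on the guarantee $\sqrt{k\ln(2k)}$ of the scaling bound when, for instance, the block sizes are bounded. For a few large blocks the scaling guarantee is better, and one can take the minimum of the two bounds.*

### 2.1 Proof of Theorem 2.1

Item (i) is clear from the description of the test. For the other items we need a standard observation. If $x\ne0$ and $\|E_pXx\|_2\ge c\|E_px\|_2$ for all $p$, then there is $\Delta\in\mathbf\Delta$ with $\Delta Xx=cx$ whose blocks have rank at most 1 and norm at most 1. Thus $\mu(X)\ge c$. Taking for $x$ an eigenvector at an optimal perturbation, we also see that $\mu(X)$ is attained with $\|\Delta_p\|_2\le1$ for all $p$.

#### 2.1.1 Proof of Theorem 2.1.(ii)

We need the following lower bound on $\mu$.

**Proposition 2.1** *For every $X\in\mathbf C^{m\times m}$ one has $\sigma(X)\lesssim\ln^{3/2}m\cdot\mu(X)$.*

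For blocks of size 1, $\sigma$ is the quantity which governs mean-square stability under multiplicative noise [2]. The proposition is a plank theorem in the spirit of Ball [1] and Nazarov [10]. Building a vector by a constraint-dependent Gaussian walk is familiar from discrepancy theory [8].

**Proposition 2.1 ⇒ Theorem 2.1.(ii).** A rejection provides an alarming $\Delta$ with $\|\Delta\|\le\Gamma\ln m$. If $\rho(\Delta M)\ge1/8$, then $\mu(M)\ge1/(8\Gamma\ln m)$.

Otherwise $\sigma(G(\Delta))\ge1/(4\Gamma)$. The proposition then gives $\Delta'\in\mathbf\Delta$ such that $\|\Delta'\|\lesssim\Gamma\ln^{3/2}m$ and $I-\Delta'G(\Delta)$ is singular. Therefore

$$I-(\Delta+\Delta')M=(I-\Delta'G(\Delta))(I-\Delta M)$$

is singular, and $\mu(M)\ge1/\|\Delta+\Delta'\|\ge1/\vartheta$. ∎

**Proof of Proposition 2.1.** We may assume that $\sigma(X)>0$.

$1^0$. Let $\alpha\ge0$ be a Perron vector of $A(X)$. By averaging, the $p$-th block row of $X$ contains a row $r_p$ with

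$$\sum_q\|r_pE_q\|_2^2\,\alpha_q\ge\sigma^2(X)\,\alpha_p.$$

Thus $A'=[\|r_pE_q\|_2^2]_{p,q}$ has spectral radius at least $\sigma^2(X)$.

Restrict to the blocks of an irreducible principal submatrix of $A'$ with the same spectral radius; this cannot increase $\mu$. Then scale by its positive Perron vector and divide $X$ by $\rho^{1/2}(A')$. It now suffices to prove $\mu(X)\gtrsim\ln^{-3/2}m$ when $A'$ is row-stochastic, that is, when every $r_p$ is a unit vector.

Define $t_p>0$ by $(t_p^2)_p=\sum_{j\ge0}2^{-j}(A'^T)^j\mathbf 1$. Then

$$t_p\ge1,\qquad\sum_pt_p^2\le2m,\qquad\sum_pt_p^2A'_{pq}\le2t_q^2.\tag{7}$$

$2^0$. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Let $\beta_p$ be independent complex Brownian motions with $\mathbf E|\beta_p(s)|^2=s$. On the interval $[0,m^2]$, solve

$$dx=\sum_p\chi_p\,r_p^H\,d\beta_p,\qquad\chi_p=\chi(|r_px|/t_p),\qquad x(0)=0.$$

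The process $r_px$ is a conformal martingale, and hence a time-changed planar Brownian motion [13, Chapter V]. Its clock runs at the rate $\sum_q\chi_q^2|r_pr_q^H|^2$, which lies between $\chi_p^2$ and $m$. Consequently

$$T_p=\int_0^{m^2}\chi_p^2\,ds$$

is at most the time which a planar Brownian motion spends in the disc $\{|z|\le2t_p\}$ during $[0,m^3]$.

From any starting point, the mean of this occupation time is at most

$$c_p=\int_0^{m^3}\min[1,4t_p^2/s]\,ds\lesssim t_p^2\ln m.$$

By Markov's inequality and the strong Markov property, the occupation time exceeds $2jc_p$ with probability at most $2^{-j}$. Hence, for an absolute constant $C$, with probability at least $3/4$ we have

$$T_p\le Ct_p^2\ln^2m\quad\text{for all }p.\tag{8}$$

$3^0$. On the event (8), the coordinate $x_a$ has quadratic variation at most $V_a=C\ln^2m\sum_pt_p^2|(r_p)_a|^2$. Apply the exponential martingale inequality to the real and imaginary parts of all coordinates. With positive probability, (8) holds together with $\sup_s|x_a(s)|^2\lesssim V_a\ln m$ for all $a$. By (7), such a trajectory satisfies

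$$\|E_qx(s)\|_2\lesssim t_q\ln^{3/2}m\quad\text{for all }q,\ s.$$

Moreover, (7) and (8) give $\sum_pT_p<m^2$. So there is a time at which no $\chi_p$ equals 1. At this time $\|E_pXx\|_2\ge|r_px|>t_p$ for every $p$. The observation at the start of Section 2.1 completes the proof. ∎

#### 2.1.2 Proof of Theorem 2.1.(iii)

The plan is to split a destabilizing perturbation into a part which (4) samples efficiently and a remainder $B$ with small $\rho(BM)$. Projecting onto the leading singular vectors of $\mathcal T$ makes $MBM$ small. This is not enough, because $B$ may have a few very large blocks which interact with each other. The vector $\phi$ locates such interactions: they can be strong only between neighbouring cells. Projecting within each group separately keeps them small.

**Preliminaries.** We use the following facts.

*Scalings.* Call $u\in\mathbf R^k$ *admissible* if $\|E_pM^u\|_2\le\sqrt{d_p}/\Gamma$ for all $p$. Admissible vectors form a convex set containing 0. Put $\langle\Delta\rangle=\sum_p\|\Delta_p\|_2E_p$. For admissible $u$,

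$$N_u(M)\le h,\qquad N_u(\Delta M)\le N_u(\langle\Delta\rangle M)\le h|\Delta|,\qquad N_u(M\Delta M)\le h^2|\Delta|.\tag{9}$$

*The map $\mathcal T$.* Since $\|E_pM\|_2\|ME_p\|_2\le h^2w_p$, we have $\|(\mathcal T^*Y)_p\|_2\le\|Y\|_2$ for all $Y$. For the same reason, $\mathbf E\|(\mathcal T^*Y)_p\|_2^2\le1$ when $Y$ is standard Gaussian. Thus the squares of the singular values of $\mathcal T$ sum to at most 2, and $\dim\mathcal Y\le2L_0^2$.

*Truncation.* Let $\Delta=E_S\Delta$ and $L>0$. Restrict $\mathcal T$ to perturbations supported on $S$. Project $\Delta$ onto the span of the right singular vectors of this restriction with singular values at least $1/L$. The result $P$, called the *$(S,L)$-truncation* of $\Delta$, satisfies

$$\begin{gathered}P=E_S\mathcal T^*Y,\quad\|Y\|_2\le L|\Delta|,\quad|P|\le|\Delta|,\quad|\Delta-P|\le|\Delta|,\\N_0(M(\Delta-P)M)\le h^2|\Delta|/L.\end{gathered}\tag{10}$$

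Here $Y$ lies in the span of the corresponding left singular vectors.

*Subharmonicity.* If $X(\lambda)$ is holomorphic, then $\ln\rho(X(\lambda))$ is subharmonic by Vesentini's theorem [12]. The same is true of $\ln\sigma(X(\lambda))$. Indeed, $\sigma^2$ is the decreasing limit of $(\mathbf 1^TA^{2^j}\mathbf 1)^{2^{-j}}$, and $\mathbf 1^TA^{2^j}\mathbf 1$ is a sum of squared moduli of holomorphic functions.

*A resolvent estimate.* If $X$ has size at most $m$ and $\rho(X)\le1/2$, then $|\det(I-X)|\ge2^{-m}$. It follows that

$$\|(I-X)^{-1}\|\le(2+2\|X\|)^m.\tag{11}$$

Let $\mathcal B(\mathcal P)$ be the set of values of the right hand side of (4) on deterministic matrices with $\sum_p\|W_p\|_2^2+\sum_S\|Y_S\|_2^2\le1$. Its elements have norm at most $2\Gamma$. Since $d_p\le mw_p$, for $B\in\mathbf\Delta$ we have

$$h^2|B|^2+\Gamma^{-2}\sum_S\|Y_S\|_2^2\le1\ \Rightarrow\ B+\sum_{S\in\mathcal P}E_S\mathcal T^*Y_S\in\mathcal B(\mathcal P).\tag{12}$$

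Item (iii) is a consequence of the next three statements.

**Lemma 2.1** *If $\mathcal B(\mathcal P)$ contains a point which is not regular, then probing $\mathcal P$ rejects with probability at least $1-e^{-m}$.*

**Lemma 2.2** *Let all points of $\mathcal B(\mathcal P_0)$ be regular. Then, with probability at least $3/4$, one has $\|\Xi_0\|\le5L_0$ and there is an admissible $\bar u$ with the following properties.*

(a) *The matrix $\mathcal E=M\Xi_0M-(\phi M-M\phi)$ satisfies $\|E_p\mathcal E^{\bar u}\|_2\le3\sqrt{d_p}/(R\Gamma)$ for all $p$.*

(b) *For every cell $Q$ and every $\Delta\in\mathbf\Delta$ with $|\Delta|\le2$,*

$$N_{\bar u/2}(E_QM\Delta ME_Q)\lesssim h^{-398}.$$

**Claim 2.1** *If $\mu(M)\ge1$ and the event described in Lemma 2.2 occurs, then $\mathcal B(\mathcal P_1)$ contains a point which is not regular.*

**Lemmas 2.1, 2.2 and Claim 2.1 ⇒ Theorem 2.1.(iii).** If $\mathcal B(\mathcal P_0)$ has a point which is not regular, Lemma 2.1 applies at Step 1. Otherwise, by Lemma 2.2 and Claim 2.1, it applies at Step 3 with probability at least $3/4$. In both cases the probability of rejection is at least $\frac34(1-e^{-m})\ge\frac12$. ∎

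**Proof of Lemma 2.1.** Write $\Xi=\Xi_{\mathcal P}$. Every block of $\Xi/\Gamma$ is a Gaussian matrix with expected norm $O(1)$. By Gaussian concentration, $\|\Xi\|>\Gamma\ln m$ has probability at most $m^{-3}$.

Let $\Delta_0\in\mathcal B(\mathcal P)$ be not regular. Fix a realization with $\|\Xi\|\le\Gamma\ln m$, and set

$$\Delta(\lambda)=\Delta_0+\lambda\Xi,\qquad r(\lambda)=\rho(\Delta(\lambda)M),\qquad r_*=\max_{|\lambda|\le1}r(\lambda).$$

We show that $\Delta(\lambda)$ is alarming on a fraction $\gtrsim1/(m\ln m)$ of the unit circle.

*Case $r_*>1/2$.* The function $\ln(r(\lambda)/|\lambda|)$ is subharmonic in $1/\lambda$. So $r(\lambda_0)\ge r_*/2$ at some point with $|\lambda_0|=1/2$. Therefore the part of the unit circle where $r\ge r_*/4$ has harmonic measure at least $1/2$ at $\lambda_0$. The Poisson kernel at $\lambda_0$ is at most 3, so this part is at least $1/6$ of the circle. On it, $r\ge1/8$.

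*Case $r_*\le1/2$.* The function $f(\lambda)=\ln[4\Gamma\sigma(G(\Delta(\lambda)))]$ is subharmonic near the closed unit disc. Since $\Delta_0$ is not regular, $f(0)>\ln2$. By (11), $f\lesssim m\ln m$ on the circle. The sub-mean inequality shows that $f\ge0$ on the required fraction of the circle.

The law of $\Xi$ is invariant under multiplication by $e^{i\theta}$. Hence $\Delta_0+\Xi$ is alarming with probability $\pi_0\gtrsim1/(m\ln m)$.

Adding $\Delta_0$ shifts the standard Gaussian vector behind (4) by a vector of length at most 1. The corresponding likelihood ratio has second moment at most $e^2$. By the Cauchy inequality, $\Xi$ itself is alarming with probability at least $e^{-2}\pi_0^2\ge2m^{-3}$. Thus each of the $m^4$ draws causes a rejection with probability at least $m^{-3}$. ∎

**Proof of Lemma 2.2.** Put $F=M\Xi_0M$, and let $\Sigma$ be the deterministic matrix with entries $\Sigma_{ab}=(\mathbf E|F_{ab}|^2)^{1/2}$. By (9) and $\mathbf E|\Xi_0|^2\le2$,

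$$N_u(\Sigma)\le\sqrt2h^2\quad\text{for every admissible }u.\tag{13}$$

Let $\Sigma'$ retain those entries of $\Sigma$ for which $|F_{ab}|<\sqrt\eta\,\Sigma_{ab}$, the other entries being zero. Each $F_{ab}$ is complex Gaussian, so an entry is retained with probability at most $\eta$. By Markov's inequality, with probability at least $1-\frac2{25}-\frac1{10}$ we have

$$\|Y_0\|_2\le5L_0,\qquad N_0(\Sigma')\le\sqrt{20\eta}\,h^2.\tag{14}$$

Assume (14). Then $\|\Xi_0\|\le5L_0$. By (12), the points $\lambda R\Xi_0$ with $|\lambda|\le1$ belong to $\mathcal B(\mathcal P_0)$, and so are regular.

(a): The function $\theta\mapsto u(Re^{i\theta}\Xi_0)$ is smooth. Let $\omega(\lambda)\in\mathbf C^k$ be holomorphic in the unit disc and continuous on its closure, with $\Re\,\omega(e^{i\theta})=u(Re^{i\theta}\Xi_0)$ and with $\bar u=\omega(0)$ real. Consider

$$H(\lambda)=e^{-\omega(\lambda)}G(\lambda R\Xi_0)e^{\omega(\lambda)}.$$

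By (3), $\|E_pH(\lambda)\|_2\le\sqrt{d_p}/\Gamma$ on the unit circle. The Cauchy estimates give the same bound for the block rows of

$$H(0)=M^{\bar u}\quad\text{and}\quad H'(0)=\big(RF-\omega'(0)M+M\omega'(0)\big)^{\bar u}.$$

In particular, $\bar u$ is admissible.

Given $Y_0$, the vector $R\phi$ is an empirical mean with expectation $\omega'(0)$. Two applications of (11) give $0\le u_p(Re^{i\theta}\Xi_0)\lesssim m^2\ln m$. By Chebyshev's inequality, $\max_p|R\phi_p-\omega_p'(0)|\le1$ except with probability $O(\ln^2m/m)$. On this event, the bounds for $H(0)$ and $H'(0)$ imply (a). The total probability of failure is less than $1/4$.

(b): Let $\Sigma''=E_Q(\Sigma-\Sigma')E_Q$. Within one cell, the coordinates of $\phi$ differ by at most $\sqrt2\eta$. Hence

$$\Sigma''_{ab}\le\eta^{-1/2}\big(\sqrt2\eta|M_{ab}|+|\mathcal E_{ab}|\big).$$

By (a) and $R\ge1/\eta$, this gives $N_{\bar u}(\Sigma'')\lesssim h\sqrt\eta$. Apply log-convexity to $\Sigma'$ and $\Sigma''$ separately, using (13) and (14). We get

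$$N_{\bar u/2}(E_Q\Sigma E_Q)\lesssim h^2\eta^{1/4}.$$

Now let $|\Delta|\le2$, and let $P=\mathcal T^*Y$ be the $(\{1,\dots,k\},L_0)$-truncation of $\Delta$. Then $Y\in\mathcal Y$ and $\|Y\|_2\le2L_0$. The number $\Sigma_{ab}$ is the norm on $\mathcal Y$ of the linear functional $Y\mapsto(M(\mathcal T^*Y)M)_{ab}$. Therefore $|(MPM)_{ab}|\le2L_0\Sigma_{ab}$.

By (9), (10) and log-convexity, $N_{\bar u/2}(M(\Delta-P)M)\le2h^2L_0^{-1/2}$. Altogether,

$$N_{\bar u/2}(E_QM\Delta ME_Q)\lesssim h^2\big(L_0\eta^{1/4}+L_0^{-1/2}\big)=2h^{-398}.\qquad∎$$

It remains to prove Claim 2.1. *For the rest of Section 2.1 we assume its premise, and we suppose, to get a contradiction, that all points of $\mathcal B(\mathcal P_1)$ are regular.* Fix $Z\in\mathbf\Delta$ with $\rho(ZM)\ge1$ and $\|Z_p\|_2\le1$ for all $p$. Note that $|E_SZ|^2\le w(S)$ for every $S$.

#### 2.1.3 First step: the heavy cells

Let $B_H$ be the sum of the matrices $E_QZ$ over all heavy cells $Q$, so that $\|B_H\|\le1$. In a suitable scaling this part of $Z$ has little effect.

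**Lemma 2.3** *There is an admissible $\tilde u$ such that $u_*=\frac18\bar u+\frac34\tilde u$ satisfies*

$$N_{u_*}(MB_HM)\lesssim h^{-7}.$$

For any admissible $\tilde u$, the vector $u_*$ is a convex combination of $0,\bar u,\tilde u$ with weights $\frac18,\frac18,\frac34$. It is therefore admissible, and log-convexity gives the following rule:

> (∗) *If $N_u(X)\le c$ for all admissible $u$, and $N_u(X)\le\epsilon c$ for $u=0$ or for $u=\bar u$, then $N_{u_*}(X)\le\epsilon^{1/8}c$.*

**Proof of Lemma 2.3.** If there are no heavy cells, take $\tilde u=0$. Otherwise put $L_1=h^{216}$ and $R_1=h^{54}$. For a heavy cell $Q$, let $P_Q$ be the $(Q,L_1)$-truncation of $E_QZ$.

$1^0$. *The function $G(\lambda P_Q)$ grows at most quadratically for $|\lambda|\le R_1$.* Let $X=P_QM$. Then

$$X^3=P_Q\,(E_QMP_QME_Q)\,P_QM.$$

We have $\|P_Q\|\lesssim L_1$ by (10), and $N_{\bar u/2}(X)\lesssim h$ by (9). For $|\lambda|\le R_1$, Lemma 2.2(b) gives

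$$N_{\bar u/2}(\lambda^3X^3)\lesssim R_1^3L_1h^{-398}h=h^{-19}.$$

Since $(I-\lambda X)^{-1}=(I+\lambda X+\lambda^2X^2)(I-\lambda^3X^3)^{-1}$, we conclude that

$$N_{\bar u/2}(G(\lambda P_Q))\lesssim h^3R_1^2,\qquad|\lambda|\le R_1.\tag{15}$$

$2^0$. *Construction of $\tilde u$.* By (10) and (12), the points $\sum_Q\lambda_QP_Q$ with all $|\lambda_Q|\le R_1$ lie in $\mathcal B(\mathcal P_1)$. They are thus regular.

Let $\tilde u$ be the mean of $u(\sum_Q\lambda_QP_Q)$ over the torus $\{|\lambda_Q|=R_1\ \forall Q\}$. Let $\mathcal M_{ab}$ be the geometric mean of $|G(\sum_Q\lambda_QP_Q)_{ab}|$ over the same torus. A geometric mean does not exceed the arithmetic mean, so (3) yields

$$\|E_p\mathcal M^{\tilde u}\|_2\le\sqrt{d_p}/\Gamma\ \text{ for all }p,\qquad N_{\tilde u}(\mathcal M)\le h.\tag{16}$$

The sub-mean inequality gives $|M_{ab}|\le\mathcal M_{ab}$, so $\tilde u$ is admissible. Applied in all variables except $\lambda_Q$, it also shows that the geometric mean of $|G(\lambda P_Q)_{ab}|$ over $|\lambda|=R_1$ is at most $\mathcal M_{ab}$.

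$3^0$. Let $|\lambda_0|=R_1/7$. The Poisson kernel of the circle $|\lambda|=R_1$ at $\lambda_0$ is at least $3/4$. So the harmonic measure at $\lambda_0$ is $3/4$ of the uniform measure plus $1/4$ of some probability measure $\nu$. By subharmonicity and Jensen's inequality,

$$|G(\lambda_0P_Q)_{ab}|\le\mathcal M_{ab}^{3/4}\Big(\int|G(\lambda P_Q)_{ab}|^2\,d\nu(\lambda)\Big)^{1/8}.$$

Since $u_*=\frac34\tilde u+\frac14(\bar u/2)$, Hölder's inequality together with (15) and (16) gives

$$N_{u_*}(G(\lambda_0P_Q))\lesssim h^{3/4}(h^3R_1^2)^{1/4}=h^{3/2}R_1^{1/2}.$$

The Cauchy estimate for the derivative at 0 now shows that

$$N_{u_*}(MP_QM)\lesssim h^{3/2}R_1^{-1/2}\le h^{-25}.$$

By (9), (10) and (∗), we also have $N_{u_*}(M(E_QZ-P_Q)M)\lesssim h^2L_1^{-1/8}=h^{-25}$. Summing over the at most $2h^{18}$ heavy cells proves the lemma. ∎

#### 2.1.4 Second step: the light cells

Put $L_2=h^{400000}$. For each group $S$, let $P_S=E_S\mathcal T^*Y_S$ be the $(S,L_2)$-truncation of $E_SZ$. With sums taken over the groups, define

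$$P=\sum_SP_S,\qquad B_L=\sum_S(E_SZ-P_S),\qquad B=B_H+B_L.$$

Then $Z=B+P$. By (10),

$$|B|,\ |B_L|,\ |P|\le\sqrt2,\qquad\sum_S\|Y_S\|_2^2\le2L_2^2,\qquad|E_QB_L|\le\sqrt{2\tau}\ \text{ for every cell }Q.\tag{17}$$

Also $N_0(MB_LM)\lesssim h^2\tau^{-1/2}/L_2$. By (9) and (∗), this implies

$$N_{u_*}(MB_LM)\lesssim h^{-49000}.\tag{18}$$

Write $\|X\|_*=\|X^{u_*}\|$. This norm is submultiplicative, is bounded by $N_{u_*}$, and coincides with $\|\cdot\|$ on $\mathbf\Delta$.

**Lemma 2.4** *One has $\|(BM)^4\|_*\lesssim h^{-5}$.*

**Proof.** Put $K=h^{48000}$, and let $J=\{p:\|B_p\|_2>K\}$ be the set of large blocks. Then $w(J)\le2/K^2$, so $N_0(ME_J)\le\sqrt2h/K$. By (∗),

$$N_{u_*}(ME_J)\lesssim hK^{-1/8}=h^{-5999}.\tag{19}$$

$1^0$. We first prove that

$$\|BME_J\|_*\lesssim h^{-8}.\tag{20}$$

The contribution of $B_H$ is covered by (19). To handle $B_L$, split the entries of $M$ as $M=M_1+M_2+M_3$, where $F=M\Xi_0M$ as before:

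- $M_1$ consists of the blocks $M_{pq}$ for which the squares containing $\phi_p$ and $\phi_q$ coincide or touch.
- $M_2$ consists of the remaining entries for which $|F_{ab}|\ge\frac\eta2|M_{ab}|$.
- $M_3$ consists of all other entries.

The matrix $B_LM_1$ is a sum of nine matrices, one for each relative position of the two squares. In each of the nine, the cell-by-cell blocks occupy disjoint sets of rows and disjoint sets of columns. Its spectral norm is therefore the largest norm of one such block. By (9) and (17),

$$\|B_LM_1\|_*\le9\max_QN_{u_*}(E_QB_LM)\le9h\sqrt{2\tau}\lesssim h^{-8}.$$

For $M_2$, monotonicity of $N_{u_*}$ together with (9) and (19) gives

$$N_{u_*}(B_LM_2E_J)\le\frac2\eta N_{u_*}(\langle B_L\rangle M\,\Xi_0\,ME_J)\lesssim\eta^{-1}hL_0h^{-5999}=h^{-398}.$$

Outside $M_1$ we have $|\phi_p-\phi_q|\ge\eta$, and hence $|F_{ab}-\mathcal E_{ab}|\ge\eta|M_{ab}|$. Thus $|(M_3)_{ab}|\le\frac2\eta|\mathcal E_{ab}|$. Lemma 2.2(a) gives $N_{\bar u}(\langle B_L\rangle M_3)\lesssim h/(R\eta)$. The same matrix has $N_u\lesssim h$ for every admissible $u$. By (∗),

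$$N_{u_*}(B_LM_3)\lesssim h(R\eta)^{-1/8}=h^{-24}.$$

These three estimates prove (20).

$2^0$. Splitting the middle factor $B$ according to $J$, we have

$$(BM)^2B_LM=(BM)\,\big[(I-E_J)B\big]\,(MB_LM)+(BME_J)(BM)(B_LM).$$

By (9), (18) and (20), the $\|\cdot\|_*$-norm of this matrix is $\lesssim hKh^{-49000}+h^{-8}h^2\lesssim h^{-6}$. Finally,

$$(BM)^4=\big[(BM)^2B_LM\big]BM+(BM)^2B_H\,(MBM).$$

Lemma 2.3 and (18) give $N_{u_*}(MBM)\lesssim h^{-7}$. So both terms have norm $\lesssim h^{-5}$. ∎

#### 2.1.5 Completing the proof of Theorem 2.1.(iii)

Consider

$$U(r)=\max_{|\zeta|=r}\ln\rho\big((B+\zeta P)M\big).$$

By the three-circles theorem for subharmonic functions, $U$ is convex in $\ln r$. Since $B+P=Z$, we have $U(1)\ge0$.

By (9) and (17), both $\|BM\|_*$ and $\|PM\|_*$ are at most $\sqrt2h$. For $|\zeta|=h^{-9}$, Lemma 2.4 therefore gives

$$\|((B+\zeta P)M)^4\|_*\lesssim h^{-5}+h^4|\zeta|\lesssim h^{-5}.$$

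As $m$ is large, $U(h^{-9})\le-\ln h$. Convexity now yields

$$0\le U(1)\le\tfrac23U(h^{-9})+\tfrac13U(h^{18}),$$

so that $U(h^{18})\ge2\ln h$. Thus for some $\zeta$ with $|\zeta|=h^{18}$, the perturbation

$$\Delta=h^{-2}(B+\zeta P)$$

satisfies $\rho(\Delta M)\ge1$ and is not regular.

On the other hand, by (17), the left hand side of the premise of (12) for this $\Delta$ is at most

$$2h^{-2}+2h^{32}L_2^2/\Gamma^2\le1.$$

Hence $\Delta\in\mathcal B(\mathcal P_1)$, which is the desired contradiction. This proves Claim 2.1, and with it Theorem 2.1. ∎

## 3 Comparison with the scaling bound

We now check on an example that no better analysis of $\widehat\mu$ could give the guarantee of Corollary 2.1. The example only serves to make the comparison self-contained. It combines a classical identity for Cauchy matrices with the monomer–dimer recursion of Heilmann and Lieb [7].

Let $m=n^2$ with $n$ divisible by 3, and let all blocks have size 1. Let $z_1,\dots,z_m$ be the points of $\{1,\dots,n\}+i\{1,\dots,n\}$, and set

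$$M_{ab}=\frac1{z_a-z_b}\quad(a\ne b),\qquad M_{aa}=0.$$

**Proposition 3.1** *For these matrices, every outcome of the procedure of Corollary 2.1 satisfies*

$$\overline\mu(M)\lesssim m^{-\kappa}\ln^2m\cdot\widehat\mu(M).$$

**Proof.** $1^0$. Since $M^T=-M$, the entrywise conjugate of $M$ is $-M^H$. For every positive diagonal $D$, it follows that

$$\|D^{-1}MD\|^2\ge\|D^{-1}M^HMD\|\ge\rho(M^HM)=\|M\|^2.$$

If $z_a$ is in the right third of the grid and $z_b$ is in the left third, then $\Re M_{ab}\ge1/(6n)$. Each third has $n^2/3$ points. Hence $\widehat\mu(M)=\|M\|\ge\sqrt m/18$.

$2^0$. Let $\Delta=\mathrm{Diag}\{\delta_a\}$, and let $f_S$ be the principal minor of $I-\Delta M$ on the index set $S$. Expand $f_S$ over permutations.

The cycles on a fixed set of three or more indices have total contribution zero. To see this, fix an index $c$ and a cyclic order of the other indices. Inserting $c$ between consecutive indices $a,b$ multiplies the product of the entries of $M$ by

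$$\frac{M_{ac}M_{cb}}{M_{ab}}=\frac1{z_a-z_c}-\frac1{z_b-z_c},$$

and these factors sum to zero around the cycle.

Only fixed points and transpositions remain. So for $a\in S$,

$$f_S=f_{S\setminus\{a\}}+\sum_{b\in S\setminus\{a\}}\frac{\delta_a\delta_b}{(z_a-z_b)^2}\,f_{S\setminus\{a,b\}}.$$

Put $s=\max_a\sum_{b\ne a}|z_a-z_b|^{-2}$, so that $s\lesssim\ln m$. If $\|\Delta\|^2s\le1/4$, induction on $|S|$ gives $|f_S|\ge\frac12|f_{S\setminus\{a\}}|>0$. Thus $\mu(M)\lesssim\sqrt{\ln m}$.

By (6), $\overline\mu(M)\lesssim m^{1/2-\kappa}\ln^2m$. Comparing this with $1^0$ completes the proof. ∎
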